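\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\SRPT}{\mathrm{SRPT}}

\begin{document}

\title{Optimal Aging: the Best Decay Rate of Slowdown\\ in the Preemptive M/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a scheduler can protect jobs from starvation in the M/G/1 queue with known job sizes, preemption and load $\rho<1$. Starvation is measured by the tail of the slowdown, which is the sojourn time divided by the job size. For every job size distribution, light- or heavy-tailed, we find the largest exponential decay rate of this tail that any schedule can achieve. We prove that one aging rule with no parameters, preemptive highest response ratio next (HRRN), always achieves it. Applying this rule on top of shortest remaining processing time, above a threshold that depends only on $\rho$ and $\eps$, keeps the optimal rate and gives a mean sojourn time within a factor $1+\eps$ of the minimum. At a given load the optimal rate is smallest for constant job sizes. For all other size distributions, linear and exponential aging are strictly suboptimal.

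\medskip
\noindent{\bf AMS subject classifications:} 60K25, 60F10, 68M20, 90B36

\medskip
\noindent{\bf Keywords:} aging, highest response ratio next, slowdown, tail optimality, shortest remaining processing time
\end{abstract}

\section{Introduction}

A server that always works on the job with the \emph{shortest remaining processing time} (SRPT) keeps as few jobs in the system as possible, and so minimizes the mean sojourn time (\cite{Schrage68}). The cost falls on the jobs that keep being passed over. The usual remedy for such starvation is aging, by which the priority of a job improves while it waits. Two questions come before the choice of any particular aging rule. How much protection from starvation can a scheduler provide, and how much of the efficiency of SRPT must be given up for it? This paper answers both for the stable M/G/1 queue with known job sizes and preemption, when protection is measured by the exponential decay rate of the slowdown. The slowdown of a job is its sojourn time divided by its size, so a large slowdown is a delay out of proportion to the request.

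Our starting point is the work of Shadmi \cite{Shadmi20}, who found the fluid limit of shortest job first under aging rules whose trajectories on the time-priority plane do not intersect. Linear and exponential aging are of this kind, and a change of coordinates reduces them to the measure-valued Skorokhod map of \cite{ABKR18}. That paper singles out \emph{highest response ratio next} (HRRN) as an important rule that its method does not cover. Under HRRN, which goes back to Brinch Hansen \cite{BrinchHansen71}, priority grows at a rate inversely proportional to the job size, so that small jobs overtake large ones while both are waiting.

Slowdown has been studied mostly through its mean, as a measure of fairness (\cite{BansalHB01}, \cite{WiermanHB03}) or as an objective (\cite{AaltoScully23}). Its maximum was studied in the worst case by Bender, Chakrabarti and Muthukrishnan \cite{BCM98}. They reduce the offline problem to scheduling with deadlines, and show that no online algorithm has a bounded competitive ratio.

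Tail optimality has been studied mostly for the sojourn time, and there the answer depends on the job size distribution. SRPT is optimal for regularly varying sizes, while light tails call for policies close to first come first served; see \cite{YuScully24} and the references therein. Wierman and Zwart \cite{WiermanZwart12} proved that no work-conserving, non-anticipating policy that does not learn the distribution is optimal in both regimes, even on the logarithmic scale. Scully and van Kreveld \cite{ScullyKreveld24} combine a near-optimal mean with a sojourn time tail that is better than the worst possible.

The closest earlier result is that of Stolyar and Ramanan \cite{StolyarRamanan01}. For finitely many input flows, each satisfying a large deviation principle, they prove that serving the largest weighted delay first maximizes the decay rate of the weighted delay. When the job size takes finitely many values, HRRN is such a rule and its optimality is essentially their theorem. General job sizes lie outside that setting. There is a continuum of classes, the weights may approach both zero and infinity, and the workload need not have a finite mean, let alone an exponential tail.

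HRRN is also an accumulating priority rule in the sense of Kleinrock \cite{Kleinrock64}. For finitely many classes, recursions for the waiting time transforms were found by Stanford, Taylor and Ziedins \cite{STZ14} and, with preemption, by Fajardo and Drekic \cite{FajardoDrekic17}. Mean waiting times for a continuum of classes without preemption appear in \cite{HavivRavner}. We use the observation from \cite{STZ14} that the jobs overtaking a waiting job form a Poisson process.

Our main result is that for slowdown, unlike for sojourn time, one rule is optimal for all distributions. We give a formula for the best decay rate $I^*$, show that not even a schedule that knows the future can exceed it, and prove that preemptive HRRN attains it. Only a finite mean job size is assumed. The rate $I^*$ is never smaller than that of the M/D/1 queue with the same load, so the slowdown has an exponential tail however heavy the tail of the job size is. We then show that this protection costs almost nothing. The policy that follows SRPT, and switches to HRRN whenever some job has been present for $K$ times its size, has rate $I^*$ for every $K$. Its mean sojourn time converges to that of SRPT exponentially fast in $K$, uniformly over all size distributions with a given load.

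The proof passes through an exact formula for the distribution of the slowdown. We slide the trajectory of a fictitious job along the time axis and record where it first rises above the trajectories of all jobs present. A martingale along this path, in the spirit of Kella and Whitt \cite{KellaWhitt92}, yields a Volterra equation in the job size. Concavity shows that its solution stays finite up to exactly the rate at which the deadlines of \cite{BCM98} become infeasible. The comparison with SRPT is a pathwise coupling that tracks the largest job size at which the two schedules can differ.

Optimality here refers to the exponential rate, and we do not optimize the factor in front of the exponential. Poisson arrivals are used in an essential way. So is preemption, since without it a small job can be held up by the residual service of an arbitrarily large one.

In \S\ref{sec:model} we describe the model and state the theorems, which are proved in \S\ref{sec:proof}. In \S\ref{sec:examples} we compare the optimal rate with the rates of other policies and evaluate it in heavy traffic.

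\subsection*{Notation}
We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and
\[
m(z)=\frac{e^z-1}{z}=\int_0^1e^{zw}\,dw,\qquad h(z)=\frac1{m(z)}=\frac z2\coth\frac z2-\frac z2 .
\]
The function $m$ is increasing and log-convex, with $m(0)=1$ and $m'(0)=1/2$. The function $h$ is decreasing and strictly convex. For $\rho\in(0,1)$, let $\gamma=\gamma(\rho)$ be the positive root of $h(\gamma)=\rho$. This is the decay rate of the waiting time in the first come first served M/D/1 queue with unit job size and load $\rho$. Since $h(z)>1-z/2$ and $h(z)>e^{-z}$ for $z>0$, we have $\gamma>2(1-\rho)$ and $\gamma>\log(1/\rho)$.

\section{HRRN}\label{sec:model}
\subsection{Queueing model}

A single server works at unit rate, and service can be interrupted and resumed at no cost. Job $i$ arrives at time $\tau_i$ and has size $S_i$, which is known on arrival. The jobs arriving after time $0$ are numbered $1,2,\dots$ in order of arrival. Job $i$ is present during $[\tau_i,D_i)$, where $D_i$ is its departure time. Its \emph{ratio} at time $t\in\R$ and its \emph{slowdown} are
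\[
r_i(t)=\frac{t-\tau_i}{S_i},\qquad R_i=r_i(D_i).
\]
A \emph{schedule} is any way of dividing the service rate among the jobs present. It may idle, and it may depend on the entire input, including the future.

HRRN serves at every instant the present job with the highest ratio, ties going to the smaller job. Its aging trajectories are thus the lines $r_i$. For $K\ge0$, call a present job \emph{urgent} if its ratio is at least $K$. The policy \emph{SRPT with aging threshold $K$} serves the job chosen by HRRN if some job is urgent. Otherwise it serves the job with the least remaining work, ties going to the earlier arrival. The case $K=0$ is HRRN.

\begin{assumption}\label{ass}
The points $(\tau_i,S_i)$ form a Poisson process on $\R\times(0,\infty)$ with intensity $\lambda\,d\tau\,F(ds)$. Here $F$ is the law of a positive random variable $S$, and $\rho=\lambda\E S\in(0,1)$.
\end{assumption}

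The policies above are work-conserving and switch jobs finitely often in each busy period, so their stationary versions are constructed one busy period at a time. Let $R^K(u)$ be the slowdown, under threshold $K$, of an extra job of size $u>0$ inserted into the stationary system at time $0$. The slowdown and the sojourn time of a typical job are $R^K=R^K(S)$ and $T^K=SR^K(S)$, with $S$ independent of the input. By regeneration, $\PP(R^K>x)$ is also the long-run fraction of jobs with slowdown above $x$. We drop the superscript when $K=0$, and write $T^{\SRPT}$ for the sojourn time under SRPT.

It is convenient to describe the input by its load. Let
\[
G(ds)=\lambda sF(ds),\qquad g(v)=G(0,v],\qquad \rho_v=\int\Big(1-\frac sv\Big)^+G(ds).
\]
The measure $G$ has total mass $\rho$, and $\rho_v<\rho$.

\subsection{Main result}

For $v>0$ and $\theta\in\R$ define
\begin{equation}\label{eq:f}
f(v,\theta)=v\theta-\lambda\E\big[(v-S)^+(e^{\theta S}-1)\big],\qquad
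I(v)=\sup_{\theta\ge0}f(v,\theta),\qquad I^*=\inf_{v>0}I(v).
\end{equation}
Only sizes below $v$ enter the expectation, so $f$ is finite and continuous for every $F$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] We have $\gamma(\rho)\le I^*<\infty$, and $I^*=\gamma(\rho)$ if and only if $S$ is constant.
\item[(b)] There is a function $p$, with $p(x)=e^{-I^*x+o(x)}$ as $x\to\infty$, such that for each $x>0$, almost surely, every schedule satisfies
\[
\liminf_{n\to\infty}\frac1n\#\{1\le i\le n:R_i>x\}\ge p(x).
\]
\item[(c)] For every $K\ge0$, and in particular for HRRN,
\[
\lim_{x\to\infty}\frac1x\log\PP(R^K>x)=-I^* .
\]
Moreover, $\sup_{u>0}\E e^{qR^K(u)}<\infty$ for every $q<I^*$.
\item[(d)] There are constants $C,c>0$, depending only on $\rho$, such that for all $K\ge0$
\[
\E T^K\le(1+Ce^{-cK})\,\E T^{\SRPT}.
\]
\end{enumerate}
\end{theorem}

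The schedule in (b) may be tailored to $x$, to $F$ and to the future arrivals, while HRRN uses none of these. By (c) and (d), a threshold of order $\log(1/\eps)$, with a constant depending only on the load, gives the optimal rate together with a mean within a factor $1+\eps$ of the optimum.

The theorem rests on an exact solution of the HRRN queue. The function $f(v,\cdot)$ is concave, vanishes at $0$ and has slope $v(1-\rho_v)>0$ there. For $q<I^*$, let $\eta_v=\eta_v(q)$ be the smallest root of $f(v,\theta)=q$. It has the sign of $q$, and $\partial_\theta f(v,\eta_v)>0$. Set
\[
J_v=\int_{(0,v]}m(s\eta_v)\,G(ds),\qquad k_v=\frac{m(v\eta_v)}{1-J_v},\qquad
\Pi_u=1+\sum_{n\ge1}\int_{u<v_1<\dots<v_n}\prod_{j=1}^nk_{v_j}G(dv_j).
\]
All of these depend on $q$. If $F$ has no atoms, then $\Pi_u=\exp\int_u^\infty k_v\,G(dv)$.

\begin{theorem}\label{thm:formula}
Suppose that Assumption \ref{ass} holds and that the policy is HRRN. For $q<I^*$ we have $\sup_vJ_v<1$ and, for every $u>0$,
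\begin{equation}\label{eq:transform}
\E e^{qR(u)}=\frac{(1-\rho)\,e^{u\eta_u}}{1-J_u}\,\Pi_u .
\end{equation}
This expression is bounded in $u$. Furthermore,
\begin{align}
\E R(u)&=\frac12\Big(\frac1{1-\rho}+\frac1{1-\rho_u}\Big),\label{eq:mean}\\
\PP(R(u)>x)&\le\frac{2e(\gamma+3)(1-\rho)}{\rho}\,xe^{-\gamma x},\qquad x>1/\gamma.\label{eq:universal}
\end{align}
\end{theorem}

For $S\equiv1$ and $u=1$ we have $\eta_1=q$ and $\Pi_1=1$, and \eqref{eq:transform} is the Pollaczek--Khinchine formula for the M/D/1 queue. The bound \eqref{eq:universal} depends neither on the size of the job nor on the size distribution.

\section{Proof}\label{sec:proof}

We prove Theorem \ref{thm:formula} first, and until then the policy is HRRN. Let $H(t)$ be the ratio of the job in service at time $t$, with $H(t)=0$ if the system is empty. The paths of $H$ are right-continuous and piecewise linear.

Fix $v>0$. Call a job \emph{small} if its size is at most $v$, and \emph{large} otherwise. A job of size $v$ arriving at time $a$ would follow the \emph{test line} $t\mapsto(t-a)/v$. Say that job $i$, present or not, is \emph{$a$-ahead} at time $t$ if $r_i(t)\ge(t-a)/v$. For a small job this reads
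\begin{equation}\label{eq:ahead}
\tau_i\le\frac{S_i}{v}\,a+\Big(1-\frac{S_i}{v}\Big)t,
\end{equation}
a condition that remains true when $a$ or $t$ increases. Define
\[
\sigma(a)=\inf\{t:t-vH(t)>a\},\qquad X(a)=\frac{\sigma(a)-a}{v}.
\]
Thus $\sigma(a)\ge a$ is the time at which the test line first rises above $H$, and $X(a)$ is its height at that time. The function $\sigma$ is non-decreasing and right-continuous, and $\sigma(a)$ is at most the first time from $a$ onwards at which the system is empty. We write $X_v$ for $X(0)$ in the stationary system.

For $t\ge a$, let $\calG_{a,t}$ be the completed $\sigma$-field generated by all large jobs and by the small jobs that satisfy \eqref{eq:ahead}. It increases in both indices. The following properties hold both in the stationary system and in a system started empty.
\begin{enumerate}
\item[(P1)] Before $\sigma(a)$, a job is served only while it is $a$-ahead. The server is busy on $(a,\sigma(a))$.
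\item[(P2)] Immediately after $\sigma(a)$, no present job is $a$-ahead. In particular, every small job that is $a$-ahead at $\sigma(a)$ has departed by then.
\item[(P3)] $\sigma(a)$ is a stopping time of $(\calG_{a,t})_{t\ge a}$.
\end{enumerate}
The first two follow from the definition of $\sigma(a)$ and the piecewise linearity of $H$. For (P3), delete the small jobs that are not $a$-ahead at time $t$. They were not $a$-ahead earlier either, so by (P1) the deletion does not change the schedule before $\sigma(a)\wedge t$. Together with (P2), this shows that the event $\{\sigma(a)<t\}$ is the same for the reduced input, so it belongs to $\calG_{a,t}$. The filtration is right-continuous, being generated by a Poisson process and an independent initial $\sigma$-field.

Let $Y_v(y)$ be the total size of the small jobs that arrive after time $0$ and are $0$-ahead at time $vy$. By \eqref{eq:ahead} these are the jobs with $0<\tau_i\le(v-S_i)y$. Hence $Y_v$ is a compound Poisson process with L\'evy measure $\lambda(v-s)^+F(ds)$, and
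\begin{equation}\label{eq:Y}
\log\E e^{\theta Y_v(1)}=v\theta-f(v,\theta).
\end{equation}
Let $B_v(w)=\inf\{y\ge0:vy-Y_v(y)\ge w\}$. Then
\begin{equation}\label{eq:B}
\E e^{qB_v(w)}=e^{w\eta_v(q)},\qquad q<I^*,\ w\ge0.
\end{equation}
Indeed, $\exp\{\eta_v(Y_v(y)-vy)+qy\}$ is a martingale of mean one. Under the associated change of measure, $vy-Y_v(y)$ has drift $\partial_\theta f(v,\eta_v)>0$ and no upward jumps. It therefore hits $w$ exactly with probability one, which is \eqref{eq:B}.

We will also use two ways of rewriting \eqref{eq:f}. For $\ph>0$,
\begin{align}
f(v,\ph/v)&=\ph-\int(\ph-z)^+m(z)\,G(ds),\qquad\text{where }z=\ph s/v,\label{eq:fA}\\
f(v,\theta)&=\theta\int_0^v\Big(1-\int_{(0,w]}m(\theta s)\,G(ds)\Big)dw.\label{eq:fB}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
The proof uses Lemmas \ref{lem:balance} and \ref{lem:analytic}, which are proved afterwards.

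\emph{The path of one job.} Insert a job of size $v$ at time $0$. By (P1) it is not served before $\sigma(0)$, so until then the other jobs evolve as they would without it. By (P2), no large job can be ahead of it and present after $\sigma(0)$, and the small jobs that are ahead of it at $\sigma(0)$ have left. From then on it is interrupted exactly by the small jobs that become $0$-ahead later. None of these is served before it becomes $0$-ahead, so each brings its full size. By (P3) and the strong Markov property, $Y_v(X_v+\cdot)-Y_v(X_v)$ is a copy of $Y_v$ independent of $X_v$.

The ratio of the inserted job, at the moment it has received $w\in(0,v]$ units of service, is therefore distributed as an independent sum $X_v+B_v(w)$. With $\chi_v=\E e^{qX_v}$, this gives
\begin{equation}\label{eq:RX}
\E e^{qR(v)}=\chi_ve^{v\eta_v}.
\end{equation}

\emph{The Volterra equation.} For $v\ge0$ let
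\[
\psi_v=\E\big[e^{qH(0)};\ \text{no job of size at most $v$ is in service at time }0\big].
\]
The system is empty with probability $1-\rho$. While a job is in service, $H$ equals its ratio and its attained service grows at unit rate. Campbell's formula and the previous step give
\begin{equation}\label{eq:campbell}
\psi_v=1-\rho+\lambda\int_{(v,\infty)}\int_0^u\chi_ue^{w\eta_u}\,dw\,F(du)
=1-\rho+\int_{(v,\infty)}\chi_u\,m(u\eta_u)\,G(du).
\end{equation}
Let $q<0$. Then $J_v\le\rho$, and Lemma \ref{lem:balance} states that $(1-J_v)\chi_v=\psi_v$. Hence
\[
\psi_v=1-\rho+\int_{(v,\infty)}\psi_uk_u\,G(du).
\]
Both $\psi$ and $k$ are bounded, and the set $\{v_1<\dots<v_n\}$ has $G^{\otimes n}$-measure at most $\rho^n/n!$. Iterating the equation yields
\begin{equation}\label{eq:solution}
\psi_v=(1-\rho)\Pi_v\quad(v\ge0),\qquad \chi_v=\frac{(1-\rho)\Pi_v}{1-J_v}\quad(v>0).
\end{equation}

\emph{Positive $q$.} By Lemma \ref{lem:analytic}, $I^*>0$, and for each $q\in(0,I^*)$ the quantities $v\eta_v$, $(1-J_v)^{-1}$ and $k_v$ are positive and bounded in $v$. By \eqref{eq:B}, $m(s\eta_v)=\int_0^1\E e^{qB_v(sw)}dw$ is the moment generating function of a positive measure on $[0,\infty)$, on the whole range $q<I^*$. Products, convergent sums and mixtures preserve this property. It therefore holds for $J_v$, for $(1-J_v)^{-1}=\sum_nJ_v^n$, for $k_v$ and for $\Pi_v$.

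The two sides of each identity in \eqref{eq:solution} are thus moment generating functions of finite measures, and they agree for $q<0$. The measures must coincide, so \eqref{eq:solution} holds for all $q<I^*$. With \eqref{eq:RX} this proves \eqref{eq:transform}. It is bounded in $u$ because $\Pi_u\le\exp(\rho\sup_vk_v)$.

\emph{The mean.} Let $\mu(v)=\E X_v$, a bounded function. At $q=0$ we have $J_v=g(v)$ and
\[
\frac{d(v\eta_v)}{dq}=\frac1{1-\rho_v},\qquad \frac{dJ_v}{dq}=\frac{g(v)-\rho_v}{2(1-\rho_v)}.
\]
Differentiate \eqref{eq:campbell}, with left-hand side $(1-J_v)\chi_v$, at $q=0$. The uniform exponential moments justify differentiating under the integral, and we obtain
\[
(1-g(v))\mu(v)-\frac{g(v)-\rho_v}{2(1-\rho_v)}=\int_{(v,\infty)}\Big(\mu(u)+\frac1{2(1-\rho_u)}\Big)G(du).
\]
By iteration, this equation has at most one bounded solution. The function
\[
\mu(v)=\frac1{2(1-\rho)}-\frac1{2(1-\rho_v)}
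\]
solves it, both sides being equal to $(\rho-g(v))/(2(1-\rho))$. Adding $\E B_v(v)=1/(1-\rho_v)$ gives \eqref{eq:mean}.

\emph{The uniform bound.} Let $0<q<\gamma$, so that $h(q)>\rho$ and, by Lemma \ref{lem:analytic}, $q<I^*$. Write $\ph_v=v\eta_v$. By \eqref{eq:fA}, the equation $f(v,\eta_v)=q$ reads
\[
q=(1-J_v)\,\ph_v+\int_{(0,v]}s\eta_v\;m(s\eta_v)\,G(ds).
\]
The weights $1-J_v$ and $m(s\eta_v)G(ds)$, $s\le v$, have total mass one. Since $h$ is convex and $hm=1$, Jensen's inequality gives $h(q)\le(1-J_v)h(\ph_v)+g(v)$, that is,
\[
k_v\le\frac1{h(q)-g(v)}.
\]
If $k_v$ is replaced by this bound, $\Pi_u$ becomes $(h(q)-g(u))/(h(q)-\rho)$, since that function solves the corresponding Volterra equation. Consequently,
\begin{align}
\E e^{qH(0)}&=(1-\rho)\Pi_0\le\frac{1-\rho}{1-\rho\,m(q)},\label{eq:Hbound}\\
\E e^{qR(u)}&=(1-\rho)\,e^{\ph_u}h(\ph_u)\,k_u\Pi_u\le e^{\ph_u}h(\ph_u)\,\frac{1-\rho}{h(q)-\rho}.\nonumber
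\end{align}
By Lemma \ref{lem:analytic}(i), $\ph_u\le\gamma+2$ and $h(q)-\rho\ge\rho(\gamma-q)/2$. Also $e^{\ph_u}h(\ph_u)=\ph_u+h(\ph_u)\le\gamma+3$. Markov's inequality with $q=\gamma-1/x$ now gives \eqref{eq:universal}.
\end{proof}

\begin{lemma}\label{lem:balance}
For $v>0$ and $q<0$, we have $(1-J_v)\chi_v=\psi_v$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_v<0$ and $J=J_v\le\rho$, and start the system empty at time $0$. Let $U(t)$ be the time in $[0,t]$ during which the server is idle or serves a large job, and let $V(a)=U(\sigma(a))$. A large job that arrives after $a$ is never $a$-ahead while present. Hence, by (P1),
\begin{equation}\label{eq:Lambda}
V(a)\le\Lambda(a):=a+\sum_{i:\,0<\tau_i\le a,\ S_i>v}S_i .
\end{equation}

We first identify the measure $dV$. Let $t$ be an interior point of an interval on which the server is idle or serves one large job, and put $a=t-vH(t)$. The test line from $a$ passes through $(t,H(t))$. It is steeper than the trajectory of the job in service, which has been present throughout $[a,t]$; in the idle case $a=t$. The test line therefore lies below $H$ on $(a,t)$ and above $H$ just after $t$. Thus $\sigma(a)=t$ and $X(a)=H(t)$.

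It follows that $dU$-almost every $t$ is in the range of $\sigma$, so $V$ is continuous. It also follows that the map $t\mapsto t-vH(t)$ carries $dU$ to $dV$, and that
\begin{equation}\label{eq:change}
\int_0^ae^{qX(b)}\,dV(b)=\int_0^{\sigma(a)}e^{qH(t)}\,dU(t).
\end{equation}

Next we construct a martingale. For $0\le a\le t$, let $A(a,t)$ be the total size of the small jobs that satisfy \eqref{eq:ahead}, and let $Z(a,t)=e^{\eta A(a,t)}/\E e^{\eta A(a,t)}$. If $t=a+vy$, the right-hand side of \eqref{eq:ahead} is $a+(v-S_i)y$. So $\log\E e^{\eta A(a,t)}=a\eta J+y(v\eta-q)$, and
\[
Z(a,t)=\exp\Big\{\eta\big(A(a,t)-t\big)+\eta(1-J)a+q\,\frac{t-a}v\Big\}.
\]
The Poisson process is independent on disjoint sets, so $Z(a,t)=\E[Z(n,n)\mid\calG_{a,t}]$ for $a\le t\le n$. By (P3) and optional sampling in $t$, for fixed $a\le n$,
\[
Z(a,\sigma(a)\wedge n)=\E\big[Z(n,n)\mid\calG_{a,\sigma(a)\wedge n}\big].
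\]
The stopped $\sigma$-fields increase in $a$, because $\sigma$ is non-decreasing and $\calG_{a,t}$ increases in $a$. The left-hand side is therefore a martingale in $a\in[0,n]$. This is a simple case of optional sampling over a directed set (\cite{Kurtz80}).

The work done on small jobs by time $t$ is $t-U(t)$. By (P1) it is at most $A(a,t)$ for $a\le t\le\sigma(a)$, and by (P2) equality holds at $t=\sigma(a)$. As $\eta$ and $q$ are negative, \eqref{eq:Lambda} gives $Z(a,\sigma(a)\wedge n)\le e^{|\eta|\Lambda(a)}$. This bound is $\calG_{0,0}$-measurable. We may thus let $n\to\infty$ by bounded convergence, conditionally on the large jobs, and conclude that
\[
M(a)=Z(a,\sigma(a))=\exp\{qX(a)+\eta(1-J)a-\eta V(a)\}
\]
is a right-continuous martingale with respect to $(\calG_{a,\sigma(a)})_{a\ge0}$.

The process $V(a)=\sigma(a)-A(a,\sigma(a))$ is adapted, continuous and non-decreasing. Integrating the product $e^{qX(a)}=M(a)\,e^{\eta V(a)-\eta(1-J)a}$ by parts shows that
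\[
e^{qX(a)}-1+\eta(1-J)\int_0^ae^{qX(b)}\,db-\eta\int_0^ae^{qX(b)}\,dV(b)
\]
is a local martingale starting at $0$. On $[0,a]$ it is bounded by the integrable variable $1+|\eta|(a+\Lambda(a))$, so its expectation is zero.

Divide by $a$ and let $a\to\infty$. The processes $X$ and $H$ regenerate at the ends of busy periods, and $\sigma(a)/a\to1$. By the renewal reward theorem and \eqref{eq:change}, the two integrals divided by $a$ converge almost surely to $\chi_v$ and $\psi_v$. They are bounded by $1$ and by $\Lambda(a)/a$, which converges in $L^1$, so their expectations converge too. Hence $\eta(1-J)\chi_v=\eta\psi_v$.
\end{proof}

\begin{lemma}\label{lem:analytic}
\begin{enumerate}
\item[(i)] There is $\ph^*\in(\gamma,\gamma+2]$ such that $f(v,\ph^*/v)\ge\gamma$ for all $v>0$. Moreover, $h(q)-\rho\ge\rho(\gamma-q)/2$ for $q<\gamma$, and Theorem \ref{thm:main}(a) holds.
\item[(ii)] If $0<q<I^*$, then $\sup_vv\eta_v(q)<\infty$ and $\sup_vJ_v(q)<1$.
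\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\ph>0$, bounded convergence in \eqref{eq:fA} gives
\begin{equation}\label{eq:ends}
\lim_{v\to0}f(v,\ph/v)=\ph,\qquad\lim_{v\to\infty}f(v,\ph/v)=(1-\rho)\ph.
\end{equation}

(i) Let $\ph^*=\gamma+m(\gamma)/m'(\gamma)$, the zero of the tangent to $h$ at $\gamma$. Log-convexity gives $m'/m\ge1/2$ on $[0,\infty)$, so $\ph^*\le\gamma+2$. By strict convexity,
\begin{equation}\label{eq:tangent}
h(z)\ge\rho\,\frac{\ph^*-z}{\ph^*-\gamma},\qquad\text{with equality only at }z=\gamma.
\end{equation}
This gives the bound on $h(q)-\rho$. It also gives $(\ph^*-z)^+m(z)\le(\ph^*-\gamma)/\rho$, and so $f(v,\ph^*/v)\ge\gamma$ by \eqref{eq:fA}. Hence $I^*\ge\gamma$. If $F(0,v)>0$, then $f(v,\theta)\to-\infty$ as $\theta\to\infty$, so $I^*<\infty$.

If $S$ is not constant, then $f(v,\ph^*/v)>\gamma$ for every $v$. The two limits in \eqref{eq:ends} also exceed $\gamma$ when $\ph=\ph^*$, the second by \eqref{eq:tangent} at $z=0$. By continuity, $I^*>\gamma$.

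If $S\equiv s$ and $v=\ell s$ with $\ell\ge1$, then $f(v,z/s)=\ell z-\rho(\ell-1)(e^z-1)$, which equals $\gamma$ at $z=\gamma$. Its derivative there is $\ell-\rho(\ell-1)e^\gamma$, and this vanishes for some $\ell>1$ because $\rho e^\gamma>1$. For that $\ell$ we get $I(v)=\gamma$.

(ii) The map $v\mapsto\eta_v(q)$ is continuous, since $f$ is continuous, concave in $\theta$, and strictly increasing in $\theta$ at $\eta_v$. Choose $\ph>q/(1-\rho)$. By \eqref{eq:ends}, $v\eta_v\le\ph$ for all sufficiently small and all sufficiently large $v$. Hence $v\eta_v$ is bounded, and $\eta_v\to0$ as $v\to\infty$.

Suppose that $J_v(q)>1$ for some $v$. Then there is $\theta_0\in(0,\eta_v)$ with $\int_{(0,v]}m(\theta_0s)\,G(ds)=1$. For $\theta=\theta_0$, the integrand in \eqref{eq:fB} is non-negative for $w\le v$ and non-positive for $w\ge v$. Therefore
\[
f(w,\theta_0)\le f(v,\theta_0)<q\qquad\text{for all }w>0.
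\]
So $w\mapsto\eta_w$ never takes the value $\theta_0$. This is impossible, as it is continuous, exceeds $\theta_0$ at $w=v$ and tends to $0$. We have shown that $J_v(q)\le1$ for all $v$ and all $q\in(0,I^*)$.

By \eqref{eq:B}, $J_v$ is convex in $q$, and $J_v(0)\le\rho$. For $q<q'<I^*$ it follows that $J_v(q)\le\rho+(1-\rho)q/q'<1$, uniformly in $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) was proved in Lemma \ref{lem:analytic}.

\emph{The lower bound.} Fix $x,v>0$. As in \cite{BCM98}, a job has slowdown at most $x$ exactly when it meets the deadline $\tau_i+xS_i$. For $j\ge0$, consider the jobs whose arrival time and deadline both lie in $(jvx,(j+1)vx]$. Their sizes form a Poisson process with intensity $\lambda x(v-s)^+F(ds)$, so their total size is distributed as $Y_v(x)$, independently for different $j$. If this total exceeds $vx$, then under any schedule one of these jobs misses its deadline.

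By the law of large numbers, almost surely every schedule satisfies
\[
\liminf_{n\to\infty}\frac1n\#\{1\le i\le n:R_i>x\}\ge\frac{\PP(Y_v(x)>vx)}{\lambda vx}.
\]
Let $p(x)$ be the supremum of the right-hand side over $v$. It is approached along a sequence, so the inequality in (b) holds almost surely.

If $I(v)<\infty$, then $Y_v(1)$ is unbounded, has all exponential moments, and has mean $v\rho_v<v$. Cram\'er's theorem and \eqref{eq:Y} give $\PP(Y_v(x)>vx)=e^{-I(v)x+o(x)}$. Hence
\begin{equation}\label{eq:lower}
\liminf_{x\to\infty}x^{-1}\log p(x)\ge-I^*.
\end{equation}

\emph{The upper bound.} Next to the system with threshold $K$, run HRRN on the delayed input $(\tau_i+KS_i,S_i)$. The delayed input has the same law as the original one, and job $i$ has ratio $r_i(t)-K$ in it. Let $w_i^K(t)$ and $w_i'(t)$ be the remaining work of job $i$ in the threshold system and in the delayed system, each taken to be $S_i$ before the job arrives there. We claim that
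\begin{equation}\label{eq:domination}
w_i^K(t)\le w_i'(t)\qquad\text{for all $i$ and $t$.}
\end{equation}
This holds whenever the threshold system is empty. While it holds, every urgent job is present in the delayed system. So if the delayed system serves job $i$ and $w_i^K>0$, then $i$ is the urgent job of highest priority, and the threshold system serves it too. Induction over the switching times of the two servers proves \eqref{eq:domination}.

The same argument applies with an inserted job, so $R^K(u)$ is stochastically dominated by $K+R(u)$. By Theorem \ref{thm:formula}, $\sup_u\E e^{qR^K(u)}<\infty$ for $q<I^*$, and therefore
\[
\limsup_{x\to\infty}x^{-1}\log\PP(R^K>x)\le-I^*.
\]
Since $p(x)\le\PP(R^K>x)$, this and \eqref{eq:lower} prove (b) and (c).

\emph{The mean.} In this step $C$ and $c$ are positive constants that depend only on $\rho$ and may change from line to line. Run SRPT on the original input. Let $\zeta_j$ be the first time after $\tau_j$ at which the SRPT system holds no job with remaining work in $(0,S_j]$. Call job $j$ \emph{slow} if $\zeta_j-\tau_j\ge KS_j$, and let $\mathcal E$ be the event that $0\in[\tau_j,\zeta_j)$ for some slow job $j$. By Lemma \ref{lem:coupling} below, outside $\mathcal E$ the threshold system and the SRPT system are in the same state at time $0$. Their numbers of jobs at that time thus satisfy
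\begin{equation}\label{eq:CS}
\E N^K\le\E N^{\SRPT}+\big(\E[(N^K)^2]\,\PP(\mathcal E)\big)^{1/2}.
\end{equation}

To bound $\PP(\mathcal E)$, let $uL_u$ be the value of $\zeta-\tau$ for an inserted job of size $u$. Let $W_u$ be the stationary workload of the queue that receives only the jobs of size at most $u$. Under SRPT, the remaining work of a larger job can fall to $u$ only when no job with smaller remaining work is present. Hence the jobs with remaining work at most $u$ hold at most $u+W_u$ units of work in total. So $uL_u$ is at most the time that the restricted queue needs to empty from the workload $2u+W_u$.

Put $b=\gamma/2$ and $\bar\rho=\rho\,m(b)<1$. Then $\lambda\E[e^{bS/u}-1;S\le u]\le b\bar\rho/u$, and the Pollaczek--Khinchine formula gives $\E e^{bW_u/u}\le1/(1-\bar\rho)$. If $W(t)$ is the workload of the restricted queue, then $\exp\{b(W(t)+(1-\bar\rho)t)/u\}$ is a supermartingale until the queue empties. Therefore
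\[
\E e^{b(1-\bar\rho)L_u}\le\frac{e^{2b}}{1-\bar\rho}\qquad\text{for every }u>0.
\]
By Campbell's formula,
\[
\PP(\mathcal E)\le\int\E[L_u;L_u\ge K]\,G(du)\le Ce^{-cK}.
\]

To bound $N^K$, let $Q(y)$ be the number of jobs, present or not, with $0\le r_i(0)\le y$. It is Poisson with mean $\rho y$. Let $H'$ be the value of $H(0)$ in the delayed system. By \eqref{eq:domination} we have $N^K\le Q(K+H')$, and by \eqref{eq:Hbound} we have $\PP(H'\ge n)\le Ce^{-bn}$. Thus
\[
\E[(N^K)^2]\le\sum_{n\ge0}\big(\E[Q(K+n+1)^4]\,\PP(H'\ge n)\big)^{1/2}\le C(K+1)^2.
\]
Now \eqref{eq:CS} gives $\E N^K\le\E N^{\SRPT}+Ce^{-cK}$. Since $\E N^{\SRPT}\ge\rho$, Little's law yields (d).
\end{proof}

\begin{lemma}\label{lem:coupling}
If $t$ lies in none of the intervals $[\tau_j,\zeta_j)$ with $j$ slow, then at time $t$ every job has the same remaining work in the threshold system as in the SRPT system.
\end{lemma}

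\begin{proof}
Say that the systems \emph{agree above $y$} if every job whose remaining work exceeds $y$ in one of them has the same remaining work in both. The two workloads are always equal. So if the systems agree above $y$, the jobs with remaining work at most $y$ hold the same total work in both. If that total is zero, the two states are identical.

Let $\nu(t)$ be the largest size of a slow job $j$ with $\tau_j\le t<\zeta_j$, and let $\nu(t)=0$ if there is none. We show that the systems agree above $\nu(t)$ at every time $t$, which proves the lemma. This holds when they are empty. Within a busy period we use induction over the finitely many times at which a job arrives or becomes urgent, a server switches, or $\nu$ jumps.

Suppose that the systems agree above $\nu(t)$ at time $t$. Then every urgent job $i$ of the threshold system has remaining work at most $\nu(t)$. Otherwise it would also be present in the SRPT system, so that $\zeta_i>t\ge\tau_i+KS_i$. It would then be slow, and $\nu(t)\ge S_i$, a contradiction.

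If some present job has remaining work at most $\nu(t)$, it follows that both servers work on such jobs, and the other jobs are untouched. If there is none, the states are identical, no job is urgent, and both servers work on the same job. In either case the agreement lasts until the next of the listed times.

Arrivals and upward jumps of $\nu$ preserve the agreement. At a downward jump we have $t=\zeta_j$ and $\nu(t-)=S_j$ for some $j$. The systems still agree above $S_j$ at time $t$, and the SRPT system holds no job with remaining work in $(0,S_j]$. The states are then identical.
\end{proof}

\section{Examples}\label{sec:examples}

In this section we compare $I^*$ with what other policies achieve, and then compute it in heavy traffic. Assumption \ref{ass} remains in force. By the \emph{rate} of a policy we mean $\limsup_{x\to\infty}-x^{-1}\log\PP(R>x)$, where $R$ is now the slowdown of a typical job under that policy. Let $s_0\ge0$ be the left endpoint of the support of $F$.

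We use two standard facts about the queue that receives only the jobs of size at most $u$, where $u>s_0$ (\cite{Asmussen03}, \cite{NuyensZwart06}). First, its workload satisfies $\PP(W_u>t)=e^{-\theta_ut+o(t)}$, where $\theta_u>0$ solves $\int_{(0,u]}m(\theta_us)\,G(ds)=1$. Second, a busy period started by a fixed positive amount of work exceeds $t$ with probability $e^{-\beta_ut+o(t)}$, where
\[
\beta_u=\sup_{\theta\ge0}\big\{\theta-\lambda\E[e^{\theta S}-1;S\le u]\big\}.
\]

\subsection*{Linear and exponential aging}

In \cite{Shadmi20}, job $i$ has the priority value $S_i-c(t-\tau_i)$ under linear aging and $S_ie^{-c(t-\tau_i)}$ under exponential aging, and the lowest value is served first. Both rules order the jobs by $\tau_i+d(S_i)$, with $d(s)=s/c$ and $d(s)=c^{-1}\log s$ respectively. Consider any rule of this form with $d:(0,\infty)\to\R$ non-decreasing, with or without preemption. Let $\theta_\infty$ be the decreasing limit of $\theta_u$ as $u\to\infty$. We claim that its rate is at most $s_0\theta_\infty$.

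Fix $u>s_0$ and an interval $[u_1,u_2]\subset(0,u]$ of positive $F$-measure, and put $\Delta=d(u)-d(u_1)$. A job with size in $[u_1,u_2]$ that arrives at time $0$ waits for all jobs of size at most $u$ that arrived before $-\Delta$. Its sojourn time is therefore at least $W_u-\Delta$, with $W_u$ taken at time $-\Delta$. So the rate is at most $u_2\theta_u$. Letting $u_2\downarrow s_0$ and then $u\to\infty$ proves the claim.

By monotone convergence, $\int m(\theta_\infty s)\,G(ds)\le1$. If $S$ is not constant, this gives $\rho\,m(s_0\theta_\infty)<1$, and with Theorem \ref{thm:main}(a),
\[
\text{rate of the rule}\ \le\ s_0\theta_\infty\ <\ \gamma(\rho)\ <\ I^*.
\]
No choice of the function $d$ makes such a rule optimal. Its rate is zero if $s_0=0$, as for exponential or uniform sizes on $(0,1)$, and also if $S$ has no exponential moment, as for Pareto sizes.

\subsection*{SRPT and processor sharing}

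Suppose that the support of $F$ is $[0,\infty)$. Under SRPT, a job slightly larger than $u$ finds, with positive probability, some work held by jobs with remaining work at most $u$. It then waits for a busy period of the restricted queue. The rate of SRPT is therefore at most $\inf_uu\beta_u$.

The function $I$ is lower semicontinuous, and by \eqref{eq:ends} it tends to infinity at both ends of $(0,\infty)$. So $I^*=I(v)$ for some $v$. If $\theta>0$ attains the supremum defining $\beta_v$, then
\[
I^*\ge f(v,\theta)=v\beta_v+\lambda\E[S(e^{\theta S}-1);S\le v]>v\beta_v .
\]
Thus SRPT is strictly suboptimal, although every finite aging threshold restores the rate $I^*$.

The gap can be large. Suppose in addition that $\E S^2<\infty$, and let $\rho\uparrow1$ with $F$ fixed. We have $\beta_u\le(1-g(u))^2/(2\lambda\E[S^2;S\le u])$ and $\rho-g(u)=o(1/u)$. Taking $u=\delta/(1-\rho)$ with $\delta$ arbitrarily small shows that the rate of SRPT is $o(1-\rho)$, whereas $I^*>2(1-\rho)$.

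Under processor sharing, an arrival finds $n$ jobs with probability $(1-\rho)\rho^n$, and their remaining works are independent with the equilibrium law of $F$. If they all exceed the size of the arriving job, its slowdown is at least $n+1$. When $s_0=0$, the rate is therefore at most $\log(1/\rho)<\gamma(\rho)$. Moreover, the mean slowdown under processor sharing is $1/(1-\rho)$ at every job size. By \eqref{eq:mean}, HRRN improves on this strictly, for every size and every $F$. In the terminology of \cite{WiermanHB03}, it is always fair.

\subsection*{Heavy traffic and Pareto distributed sizes}

Fix $F$ and let $\rho\uparrow1$. We show that
\begin{equation}\label{eq:HT}
I^*\sim\kappa\,(1-\rho)
\end{equation}
in two cases. If $\E S^2<\infty$, then $\kappa=2$, whatever the distribution. If $\PP(S>s)=s^{-\alpha}$ for $s\ge1$, with $1<\alpha<2$, then $\kappa$ is the positive zero of
\[
\Phi(\ph)=\int_0^\infty\big(1-(1-r)^+m(\ph r)\big)\,r^{-\alpha}\,dr .
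\]
In this case $\kappa>2$, because $(1-r)m(2r)<1$ for $r>0$.

The probability measure $\hat G=G/\rho$ does not depend on $\rho$, and \eqref{eq:fA} reads
\[
f(v,\ph/v)=\ph\big(1-\rho+\rho\,\Phi_v(\ph)\big),\qquad
\Phi_v(\ph)=\int\big(1-(1-s/v)^+m(\ph s/v)\big)\,\hat G(ds).
\]
By dominated convergence, $\Phi_v(\ph)/\ell(v)\to\Phi(\ph)$ as $v\to\infty$. Here $\ell(v)=(\alpha-1)v^{1-\alpha}$ in the Pareto case. In the finite variance case we take $\ell(v)=v^{-1}\int s\,\hat G(ds)$ and $\Phi(\ph)=1-\ph/2$. In both cases $\Phi$ is smooth, concave and strictly decreasing, with zero $\kappa$.

If $0<\ph<\kappa$, then $\Phi_v(\ph)>0$ for all $v$ beyond some $v_0$, and for these $v$ we have $I(v)\ge\ph(1-\rho)$. For $v\le v_0$ we have $I(v)\ge\sup_{z>0}z(1-\rho_{v_0}m(z))$, which stays bounded away from zero as $\rho\uparrow1$. This proves the lower bound in \eqref{eq:HT}.

For the upper bound, let $a=-1/(\kappa\Phi'(\kappa))$ and choose $v$ so that $\rho\,\ell(v)=a(1-\rho)$. The concave functions $\ph\mapsto f(v,\ph/v)/(1-\rho)$ converge pointwise to $\ph(1+a\Phi(\ph))$. The limit is strictly concave and takes its maximum value $\kappa$ at $\ph=\kappa$. Hence $I(v)/(1-\rho)\to\kappa$, which completes the proof of \eqref{eq:HT}.

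\end{document}
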